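# Fresh Measurements Cap Overfitting: Mixing-Free Error Bounds for Peer-to-Peer Estimation with IID Sensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the statistical error of a subgradient method whose estimate follows a random walk through a sensor network. The sensors hold IID measurements, and the loss is convex and Lipschitz, possibly nonsmooth, in any dimension. The walk reuses measurements, so the estimate can overfit, and stability arguments give only the rate $T^{-1/4}$ after $T$ hops. We show that, for every data-independent order of visits, overfitting has a fixed budget on which each new measurement draws. Consequently, if nodes update with a suitable probability, the mean of the iterates has excess risk $O(\sqrt{G\log T/T})$ for every Markov chain, where $G$ is the largest expected number of visits to one node. On vertex-transitive networks, no estimator using the visited nodes is better by more than a factor $O(\sqrt{\log T})$. If nodes update at every hop, the mean is rate-optimal on lattices of dimension at least three, but loses a power of $T$ on the planar lattice for worst-case high-dimensional losses. With uniform sampling of $N$ nodes and the standard stepsize, the worst-case error stops vanishing at $\frac12N\ln N$ steps.

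## I. INTRODUCTION

A sensor network can estimate a parameter without a fusion center by passing one estimate from node to node. Johansson, Rabi and Johansson [1] proposed sending it to a random neighbor, which gives the Markov randomized incremental subgradient method (MRISM). In their simulations, with IID sensors, it was nearly as accurate as network-wide sampling and used much less energy. Their error bound, however, grows with the size of the network, and they warn that the estimate may linger in one region and become biased. This paper asks how much harm such lingering can do, and how it can be avoided.

### A. Problem Formulation

Node $i$ of a finite or countable network holds a measurement $z_i$ and the cost $q_i(\theta)=q(\theta,z_i)$. The measurements are IID and stay fixed during the run. The problem is

$$\underset{\theta\in\Theta}{\text{minimize}}\quad Q(\theta)=\mathbb E\,q(\theta,z). \tag{1}$$

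We write $Q^*$ for the optimal value and call $Q(\theta)-Q^*$ the excess risk. The estimate follows a route $w_0,w_1,\dots$, and each hop costs one transmission. When the route is a Markov chain with transition matrix $P$, the relevant network parameter turns out to be

$$G=\sup_i\sum_{k=0}^{T-1}[P^k]_{ii}. \tag{2}$$

On a planar torus with $N$ nodes, $G=O(\log T+T/N)$, whereas the mixing time of the lazy walk is of order $N$.

### B. Related Work

Analyses of the MRISM and its relatives use return, mixing or hitting times [1]–[4]. For nonsmooth costs, the standard rate is $\sqrt{t_{\rm mix}/T}$ [3].

For smooth losses, data reuse can be handled by algorithmic stability [5], [6]. For nonsmooth losses and stepsize $\alpha$, stability bounds contain an unavoidable term $\alpha\sqrt T$ [7], which limits them to the rate $T^{-1/4}$. This term also appears in the Markov chain analysis of [8]. Uniform convergence fails in high dimension [9], [10].

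Thus, on a planar torus, both the mixing and the stability bounds need about $N^2$ hops to reach the accuracy $N^{-1/2}$ of a fusion center. We reach it, up to a factor $\sqrt{\log N}$, in $O(N\log N)$ hops.

The term $\alpha\sqrt T$ describes real overfitting for full-batch gradient descent [11]. Vansover-Hager, Koren and Livni [12] proved the same for stochastic gradient descent from the second pass onward, and for uniform sampling after $O(N\log N)$ steps. The closest positive result is due to Koren, Livni, Mansour and Sherman [13], who obtained the optimal rate for $N$ steps of uniform sampling with replacement. They also separate new from repeated samples, but their argument is specific to that sampling rule. Ours applies to every data-independent order.

### C. Outline

Section II proves the basic inequality and derives the bound for all Markov chains. Section III treats updating at every hop and gives a converse. Section IV works out lattices and uniform sampling, and Section V concludes.

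## II. PEER-TO-PEER ESTIMATION ALGORITHM

Algorithm 1 is the MRISM with one extra parameter, an update probability $p$. The choice $p=1$ is the method of [1]. A node that remembered having updated could refuse to do so again, which would reduce the method to one-pass stochastic gradient descent. Algorithm 1 keeps no such state in the nodes.

### Algorithm 1 MRISM with update probability $p$.

- 1: Choose $\theta_0\in\Theta$, $\alpha>0$ and $p\in(0,1]$.
- 2: **for** $k=0,\dots,T-1$ **do**
- 3: With probability $p$, set $\theta_{k+1}:=\mathcal P_\Theta\{\theta_k-\alpha g(\theta_k,z_{w_k})\}$. Otherwise set $\theta_{k+1}:=\theta_k$.
- 4: Pass $\theta_{k+1}$ and the running sum of the iterates to $w_{k+1}$.
- 5: **end for**
- 6: Return $\bar\theta=\frac1T\sum_{k<T}\theta_k$.

*Assumption 1:* a) The set $\Theta\subseteq\mathbb R^d$ is closed and convex, and $Q$ is finite with a minimizer $\theta^*$ satisfying $\|\theta_0-\theta^*\|\le D$. b) Each $q(\cdot,z)$ is convex and has a subgradient $g(\theta,z)$ of norm at most $C$ at every $\theta\in\Theta$. Both $q$ and $g$ are measurable. c) The route, the coins in line 3 and the IID measurements are mutually independent.

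We call the route together with the coins the *schedule*. An update is *fresh* if its node has not updated before, and $\mathcal F$ is the set of times of fresh updates. Let $v_i$ be the number of updates made by node $i$, and put

$$M=\sum_iv_i,\qquad I=\sum_iv_i^2,\qquad v=\max_iv_i,$$

$$e_k=\mathbb E[Q(\theta_k)\mid\text{schedule}]-Q^*\ge0.$$

The idea of the proof is to compare the algorithm with a shadow run that takes proximal steps and omits some fresh updates. The shadow is stable, so it cannot overfit much. The squared distance between the two runs grows by at most $\alpha^2C^2$ at a common update. At an omitted update, it shrinks on average in proportion to how much worse the algorithm is than its shadow.

### A. Preliminaries

We use three lemmas. Throughout this subsection the schedule is fixed, and hops without an update are deleted. Define

$$S_ix=\mathcal P_\Theta\{x-\alpha g(x,z_i)\},\qquad J_ix=\arg\min_{y\in\Theta}\Big\{q_i(y)+\frac{\|y-x\|^2}{2\alpha}\Big\}.$$

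The first lemma collects properties of one step. Its last inequality is a variant of the estimate used in [7].

*Lemma 2:* Let $x,y\in\Theta$ and $U\in\{S_i,J_i\}$. Then $\|Ux-x\|\le\alpha C$ and

$$\|Ux-y\|^2\le\|x-y\|^2-2\alpha(q_i(x)-q_i(y))+\alpha^2C^2. \tag{3}$$

Moreover, $J_i$ is nonexpansive and

$$\|S_ix-J_iy\|^2\le\|x-y\|^2+\alpha^2C^2. \tag{4}$$

*Proof:* The claims for $S_i$ and the nonexpansiveness of $J_i$ are standard. Strong convexity of the problem defining $J_ix$ gives

$$\|J_ix-y\|^2\le\|x-y\|^2-\delta^2-2\alpha(q_i(J_ix)-q_i(y)), \tag{5}$$

where $\delta=\|J_ix-x\|$. The function $q_i$ is $C$-Lipschitz on $\Theta$, so $y=x$ gives $\delta\le\alpha C$. Inequality (3) follows from $q_i(J_ix)\ge q_i(x)-C\delta$ and $2\alpha C\delta-\delta^2\le\alpha^2C^2$.

For (4), apply (3) to $S_i$ with $J_iy$ in place of $y$, and add (5) with $x$ and $y$ interchanged. The function values cancel. ■

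Fix a nonempty set $\mathcal A\subseteq\mathcal F$. The *shadow* starts at $\phi_0=\theta_0$ and obeys

$$\phi_{k+1}=\begin{cases}\phi_k&\text{if }k\in\mathcal A\\ J_{w_k}\phi_k&\text{otherwise.}\end{cases}$$

The second lemma is the overfitting budget.

*Lemma 3:* Under Assumption 1,

$$\sum_{k\in\mathcal A}\mathbb E[Q(\theta_k)-Q(\phi_k)]\le\frac{\alpha C^2M}{2}.$$

*Proof:* Follow $\|\theta_k-\phi_k\|^2$, which starts at zero and is nonnegative. Use (3) with $y=\phi_k$ when $k\in\mathcal A$, and (4) otherwise. Summation gives

$$2\alpha\sum_{k\in\mathcal A}\big(q_{w_k}(\theta_k)-q_{w_k}(\phi_k)\big)\le\alpha^2C^2M.$$

For $k\in\mathcal A$, the measurement $z_{w_k}$ is independent of $(\theta_k,\phi_k)$. We may therefore replace $q_{w_k}$ by $Q$ under the expectation. ■

The third lemma bounds the risk of the shadow. It combines the stability argument of [5] with the last-iterate argument of [14]. Let $\psi_r$ be the shadow after $r$ proximal steps, for $0\le r\le n=M-|\mathcal A|$, and put $a_r=\mathbb EQ(\psi_r)-Q^*$.

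*Lemma 4:* Under Assumption 1,

$$\sum_{r=0}^na_r\le\frac{D^2}{2\alpha}+\alpha C^2\Big(I-\frac M2\Big), \tag{6}$$

$$a_r\le\frac{D^2}{2\alpha(r+1)}+5\alpha C^2v(2+\ln M). \tag{7}$$

*Proof:* Let $u_r$ be the node applied to $\psi_r$. To define $u_n$, append a fictitious node with a new measurement.

Replace $z_i$ by an independent copy and call the resulting shadow $\psi'$. By Lemma 2, the distance between the two shadows grows only when node $i$ is used, and then by at most $2\alpha C$. Since $\psi_r'$ is independent of $z_i$ and has the law of $\psi_r$,

$$\big|\mathbb E[q_i(\psi_r)-Q(\psi_r)]\big|\le2\alpha C^2\,\#\{l<r:u_l=i\}. \tag{8}$$

Sum (3) with $y=\theta^*$ over the steps $0,\dots,n$ and apply (8). The result is

$$\sum_{r=0}^na_r\le\frac{D^2}{2\alpha}+\frac{\alpha C^2(n+1)}2+\alpha C^2\sum_iv_i(v_i-1).$$

Since $n+1\le M$, this proves (6).

For (7), fix $r$, let $A_j$ be the mean of $a_j,\dots,a_r$, and put $\beta=5\alpha C^2v$. The same summation gives $A_0\le D^2/(2\alpha(r+1))+\beta$. Summing (3) over the steps $j,\dots,r$ with $y=\psi_j$, and applying (8) to both function values, gives $A_j-a_j\le\beta$. Hence, for $j<r$,

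$$(r-j)A_{j+1}=(r-j+1)A_j-a_j\le(r-j)A_j+\beta.$$

It follows that $a_r=A_r\le A_0+\beta(1+\ln M)$. ■

### B. Convergence

We can now bound the risk at fresh updates, however the repeated measurements are arranged between them.

*Theorem 5:* Under Assumption 1, every schedule satisfies

$$\sum_{k\in\mathcal F}e_k\le\frac{D^2}{\alpha}+2\alpha C^2I. \tag{9}$$

Furthermore, if $\mathcal A$ consists of $m\ge1$ fresh updates, each preceded by at least $s\ge1$ updates, then

$$\frac1m\sum_{k\in\mathcal A}e_k\le\frac{D^2}{2\alpha s}+5\alpha C^2v(2+\ln M)+\frac{\alpha C^2M}{2m}. \tag{10}$$

*Proof:* Number the updates consecutively and split $\mathcal F$ by the parity of this number. Take one nonempty class as $\mathcal A$. No two of its updates are consecutive, so different $k\in\mathcal A$ correspond to different indices $r$ of the shadow. Lemma 3 and (6) give

$$\sum_{k\in\mathcal A}e_k\le\frac{D^2}{2\alpha}+\alpha C^2I.$$

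Adding the two classes proves (9). In the setting of (10), the shadow has made at least $s$ steps at each $k\in\mathcal A$, so Lemma 3 and (7) apply. ■

In (10), the stability term $\alpha\sqrt M$ has been replaced by $\alpha M/m$. Any steady fraction of fresh updates keeps this term of order $\alpha$. We next pass from the fresh iterates to the mean of all iterates.

*Corollary 6:* Let Assumption 1 hold and let $T\ge2$ be a power of two. Suppose that, for some $A\ge1$, we have $\mathbb EI\le ApT$ and

$$\Pr\big(|\mathcal F\cap W|<p|W|/A\big)\le A(p|W|)^{-3} \tag{11}$$

for every interval $W\subseteq\{0,\dots,T-1\}$. Then, with $c_A$ depending only on $A$,

$$\mathbb EQ(\bar\theta)-Q^*\le c_A\Big(\frac{D^2}{\alpha pT}+\alpha C^2\Big).$$

*Proof:* Call $W$ *poor* if the event in (11) occurs, and *rich* otherwise. Let $u(W)$ be the number of updates in $W$. Within $W$, the numbers $e_k$ differ by at most $\alpha C^2u(W)$. A rich interval therefore satisfies

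$$\sum_{k\in W}e_k\le\frac Ap\sum_{k\in\mathcal F\cap W}e_k+\alpha C^2|W|u(W),$$

and the last term can be omitted if $|W|=1$.

If the whole horizon is rich, bisect it repeatedly, splitting an interval whenever both halves are rich. Each final piece is rich, and is either a singleton or has a poor half. If the whole horizon is poor, then it has a poor half, and we use $e_k\le CD+\alpha C^2M$. In both cases,

$$\sum_{k<T}e_k\le\frac Ap\sum_{k\in\mathcal F}e_k+TCD\,\mathbf 1\{\text{horizon poor}\}+\alpha C^2\sum_W|W|u(W)\mathbf 1\{W\text{ has a poor half}\},$$

where $W$ ranges over the dyadic intervals of length at least two.

Take expectations. The first term is bounded by (9). The second is at most $ATCD/\sqrt{pT}$, and $2CD/\sqrt{pT}\le D^2/(\alpha pT)+\alpha C^2$. For the third, put $x=p|W|$, so that $\mathbb Eu(W)^2\le x+x^2$. By Cauchy–Schwarz, the intervals of one length contribute at most

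$$\alpha C^2T\sqrt{(x+x^2)\min\{1,16Ax^{-3}\}}.$$

The square roots have a bounded sum as $x$ runs through a geometric sequence of ratio two. Convexity of $Q$ completes the proof. ■

We will use the following standard tail bound. Suppose that, from every initial state, a chain visits a given set at most $\gamma$ times on average in $T$ steps. Markov's inequality and the strong Markov property then give, for integers $r\ge1$,

$$\Pr\big(\text{at least }r\lceil2\gamma\rceil\text{ visits}\big)\le2^{-r}. \tag{12}$$

For a single node we may take $\gamma=G$. A chain is *vertex-transitive* if any node can be mapped to any other by a permutation that preserves $P$.

*Theorem 7:* Let Assumption 1 hold, let the route be any time-homogeneous Markov chain with any initial state, and let $T\ge2$ be a power of two.

a) With $p=1/(4\lceil2G\rceil\log_2T)$ and $\alpha=D/(C\sqrt{pT})$, there is an absolute constant $c$ such that

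$$\mathbb EQ(\bar\theta)-Q^*\le c\,CD\sqrt{\frac{G\log T}{T}}.$$

b) If the chain is vertex-transitive, every estimator based on the route and the measurements of $w_0,\dots,w_{T-1}$ has expected excess risk at least $\frac1{32}CD\sqrt{G/T}$ on some scalar problem.

*Proof:* a) Apply (12) with $r=2\log_2T$ to the visits to $w_k$ from time $k$ onward, for each $k<T$. Except with probability $1/T$, no node is visited more than $1/(2p)$ times. Since $e_k\le CD+\alpha C^2T$, the exceptional routes contribute at most $CD/T+\alpha C^2$.

Fix any other route. The $v_i$ are binomial with means at most $1/2$, so $\mathbb EI\le\frac32pT$. Each hop is a fresh update with probability at least $p/2$. Each node makes at most one fresh update, and different nodes use different coins. Thus $|\mathcal F\cap W|$ is a sum of independent indicators with mean at least $p|W|/2$. Chernoff's bound gives

$$\Pr\big(|\mathcal F\cap W|<p|W|/4\big)\le e^{-p|W|/16}.$$

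Corollary 6 now applies with an absolute constant $A$.

b) Let $R$ be the number of distinct nodes visited. Each receives on average $G$ visits in the $T$ steps beginning with its first visit. All these visits occur before time $2T$, so $G\,\mathbb ER\le2T$. Hence $R\le n:=4T/G$ with probability at least $1/2$.

We finish with the usual two-point argument. Take $\Theta=[-D,D]$, $\theta_0=0$ and $q(\theta,z)=Cz\theta$, where $z\in\{-1,1\}$ has mean $\pm\delta$ and $\delta=1/(4\sqrt n)$. The two excess risks add up to $2CD\delta$ at every $\theta$. Given a route with $R\le n$, the two data laws have Kullback–Leibler divergence at most $3n\delta^2$, and hence total variation distance below $1/2$. The two conditional expected risks therefore add up to at least $CD\delta$. One of the unconditional risks is at least $CD\delta/4$. ■

## III. EXTENSIONS

From now on $p=1$, so that Algorithm 1 is the original MRISM. In [1], a node is advised to keep the last estimate it has seen, or a mean. Theorem 5 points to the *first* estimate it receives.

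Let $\tau_j$ be the time of the first visit to $j$. Put $H=\max_{i,j}\mathbb E_i\tau_j$ and $\bar H=\frac1N\sum_j\mathbb E\tau_j$.

*Corollary 8:* Let Assumption 1 hold, and let $P$ be irreducible on $N\ge2$ nodes with uniform stationary distribution. Set $s=\lceil\bar H/2\rceil$, $T=s+\lceil2H\rceil$ and $\alpha=D\sqrt N/(CH\ln T)$. For an independent uniformly chosen node $j$, the event $s\le\tau_j<T$ has probability at least $\bar H/(8H)$, and

$$\mathbb E\big[Q(\theta_{\tau_j})-Q^*\mid s\le\tau_j<T\big]\le c\,\frac H{\bar H}\,\frac{CD\ln T}{\sqrt N},$$

where $c$ is absolute. For vertex-transitive chains, $H\le2\bar H$.

*Proof:* We have $\mathbb E\tau_j\le s-1+(1+H)\Pr(\tau_j\ge s)$. Given $\tau_j\ge s$, Markov's inequality shows that $\tau_j<T$ with probability at least $1/2$. The number $m$ of first visits in $[s,T)$ therefore satisfies $\mathbb Em\ge N\bar H/(8H)$.

Return times have mean $N$. Starting from any node, the excursions begun before time $T$ have expected total length at most $T+H$. Wald's identity and $T\le5H$ give $G\le6H/N$. By (12), $v=O(G\ln T)$ except with probability $T^{-2}$. Since $mv\le T^2$, it follows that $\mathbb E[mv]\le O(G\ln T)\mathbb Em+1$.

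Multiply (10) by $m$, take expectations and divide by $\mathbb Em$. The conditional risk is at most

$$\frac{D^2}{\alpha\bar H}+O\Big(\frac{\alpha C^2H^2\ln^2T}{N\bar H}\Big),$$

which is the claimed bound. The last assertion follows by averaging $\mathbb E_i\tau_j\le\mathbb E_i\tau_l+\mathbb E_l\tau_j$ over $l$. ■

We now prove a converse: overfitting does occur when new nodes are scarce. The construction uses directions invisible to the sample [9], [10], growth through orthogonal subgradients [7], [11], and storage of the history in the iterate, as in [15]. What we add is that it tolerates new samples and rebuilds the same harmful direction repeatedly.

Call a problem *normalized* if it satisfies Assumption 1 with $C=1$, $D=2$ and $\Theta$ the unit ball. Given positive integers $s,n,b$, call a time $k\in[s+n,T]$ *quiet* if at most $b$ of the steps $k-n,\dots,k-1$ are at nodes outside $\{w_0,\dots,w_{s-1}\}$.

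*Theorem 9:* Let $s+n\le T$, $b\ge\sqrt n$ and $\alpha\sqrt n\le1/2$. There is a normalized problem, of dimension $e^{O(T\log T)}$ and with costs differentiable at every queried point, with the following property. For every route, all measurements and all convex weights $\lambda_0,\dots,\lambda_T$,

$$Q\Big(\sum_k\lambda_k\theta_k\Big)-Q^*\ge\frac{\alpha n}{128\,b}\sum_{k\text{ quiet}}\lambda_k.$$

*Proof:* Let $z$ be uniform on $Z=\{1,\dots,2T\}$. Write $\theta=(x,y)$. There is a coordinate $y_\sigma$ for each word $\sigma$ over $Z$ of length at most $T$. There is a coordinate $x_{U,r,l}$ for each $U\subseteq Z$, $r\in\{0,\dots,4\}$ and $l\in\{1,\dots,n\}$. Define

$$B_U(\theta)=\frac1{4b}\sum_{r,l}\max\{x_{U,r,l},0\},\qquad h(\theta,z)=\max_{U\not\ni z}B_U(\theta),$$

$$f(\theta,z)=h(\theta,z)+2\operatorname{dist}(\theta,\mathbb R_+^d)+\tfrac12\|y\|^2.$$

These functions are convex, and $h$ is $1$-Lipschitz.

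We first prescribe a point $\theta^\sigma$ for each word $\sigma$ of observed measurements. Put $\eta=\alpha/2$. Initially $y_\emptyset=1/2$ and all other coordinates are zero. When $z$ is appended to $\sigma$, multiply $y$ by $1-\eta$ and set $y_{\sigma z}=\eta/2$. Thus $\|y\|_1=1/2$, and the support of $y$ is the set of prefixes of the current word.

The vector $x$ changes only from step $s$ onward. Let $U$ be the set formed by the first $s$ letters, and call a later step a *push* if its letter is outside $U$. Divide the steps from $s$ onward into epochs $0,1,\dots$, each ending with its $b$th push. The rules are:

- At a push, every positive coordinate of $x$ decreases by $\eta/(4b)$.
- At the $l$th step of epoch $j$, for $l\le n$, the coordinate $x_{U,\,j\bmod5,\,l}$ is raised from $0$ to $\eta$.

The coordinate being raised is indeed zero beforehand, since any previous raise was followed by at least $4b$ pushes. All coordinates remain nonnegative, and $\|\theta^\sigma\|^2\le\frac14+5n\eta^2<1$.

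The vector $g^{\sigma,z}=(\theta^\sigma-\theta^{\sigma z})/\eta$ is a subgradient of $f(\cdot,z)$ at $\theta^\sigma$. The shrinking of $y$ comes from the quadratic term. The raises act on zero coordinates and come from the distance term. At a push, $B_U$ attains the maximum in $h$ and supplies the decrease. At any other step, $h=0$ and we use its subgradient zero. These parts have disjoint supports, so $\|g^{\sigma,z}\|^2\le\frac14+\frac14+1+\frac5{16}<4$.

Now define the $1$-Lipschitz convex cost

$$q(\theta,z)=\frac12\max\Big\{h(\theta,z),\ \max_{|\sigma|<T}\big[f(\theta^\sigma,z)+\langle g^{\sigma,z},\theta-\theta^\sigma\rangle\big]\Big\}.$$

Different words have different, nonzero vectors $y$, and $f$ contains the term $\frac12\|y\|^2$. Hence the affine piece indexed by $\sigma$ is the unique maximum near $\theta^\sigma$. The cost is differentiable there with gradient $g^{\sigma,z}/2$, so the MRISM started at $\theta^\emptyset$ follows the prescribed points.

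Since $0\le q\le f/2$ and $f(0,z)=0$, we have $Q^*=0$. A new measurement lies outside $U$ with probability at least $1/2$, so $Q\ge B_U/4$.

The $n$ steps before a quiet time $k$ contain at most $b$ pushes and meet at most two epochs. One of these epochs has raised at least $n/2$ coordinates. Each of them has since received at most $2b$ pushes and is still at least $\eta/2$. Therefore $B_U(\theta_k)\ge\eta n/(16b)$. The result follows because $B_U$ is linear and nonnegative on $\mathbb R^d_+$. ■

For example, let $T=3s$ and $\alpha\sqrt s\le1/2$, and suppose that $m\ge1$ nodes are first visited in $[s,T)$. Take $n=s$ and $b=\max\{vm,\lceil\sqrt s\rceil\}$. Every time in $[2s,T]$ is then quiet and has risk $\Omega(\alpha\min\{\sqrt T,T/(vm)\})$. Up to the factor $v$, this is the smaller of the stability term and the last term of (10).

## IV. EXAMPLES

We first consider the simple random walk on $\mathbb Z^\nu$, which is the Metropolis chain of [1] on that graph. A torus of side greater than $2T$ behaves identically. Table I summarizes the results. Its first and last rows follow from Theorem 7, since $G=\Theta(\log T)$ for $\nu=2$ and $G=O(1)$ for $\nu\ge3$.

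TABLE I

WORST-CASE EXCESS RISK FOR NORMALIZED PROBLEMS, $T$ A LARGE POWER OF TWO.

| | $\nu=2$ | $\nu\ge3$ |
|---|---|---|
| Any estimator | $\Omega(\sqrt{\log T/T})$ | $\Omega(1/\sqrt T)$ |
| $\bar\theta$ with $p=1$, best $\alpha\le1/2$ | $\Omega(T^{-0.48})$ | $O(1/\sqrt T)$ |
| $\bar\theta$ as in Theorem 7 | $O(\log T/\sqrt T)$ | $O(\sqrt{\log T/T})$ |

*Theorem 10:* Let Assumption 1 hold, let $\nu\ge3$, and let $T\ge2$ be a power of two. The MRISM with $\alpha=D/(C\sqrt T)$ satisfies $\mathbb EQ(\bar\theta)-Q^*\le c_\nu CD/\sqrt T$.

*Proof:* We verify the hypotheses of Corollary 6. The bound $[P^k]_{ij}=O(k^{-3/2})$ [16] gives $G=O(1)$, and $\mathbb EI\le2GT$. It also shows that, from any initial state, the expected number of visits to a set of $b$ nodes is at most $1+\sum_{k\ge1}\min\{1,O(bk^{-3/2})\}=O(b^{2/3})$.

Let $|W|=n$ be large. Choose $r=\lfloor n^{1/10}\rfloor$ disjoint blocks in $W$, each of $b=\lfloor n/r\rfloor$ consecutive steps. The numbers of distinct nodes in the blocks are independent, lie in $[0,b]$, and have means at least $b/G$. By Hoeffding's inequality, their sum is at least $rb/(2G)$ except with probability $e^{-r/(2G^2)}$.

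Seen from the first node of a block, the reversed past is a simple random walk independent of the block. By (12), it contains at most $O(rb^{2/3})$ of the block's nodes, except with probability $2^{-r}$. The total loss is $O(r^2b^{2/3})=o(n)$. Thus $W$ contains at least $n/(4G)$ first visits, except with probability $e^{-r/(2G^2)}+r2^{-r}$. This proves (11), after enlarging $A$ to cover small $n$. ■

In the plane, the walk sometimes returns to a region that it has almost covered. These rare episodes are long enough to change the rate.

*Theorem 11:* Let $\nu=2$ and let $T$ be sufficiently large. Take any $\alpha\le1/2$ and any deterministic convex weights with $\sum_{k\ge2T/3}\lambda_k\ge1/4$. Then some normalized problem has

$$\mathbb EQ\Big(\sum_k\lambda_k\theta_k\Big)-Q^*\ge T^{-0.48}.$$

This includes the mean and the last iterate of the MRISM.

*Proof:* We use three standard facts about the planar walk [16], [17].

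1. An excursion from a node lasts more than $u$ steps with probability $(\pi+o(1))/\ln u$.
2. It hits a given other node at distance $\rho$ with probability $1/(\frac4\pi\ln\rho+O(1))$.
3. A node within distance $\sqrt T$ is hit within $T/4$ steps with probability $\Omega(1/\ln T)$.

Put $s=\lfloor T/2\rfloor$, $n=\lceil T^{1/6}\rceil$ and $b=\lceil\sqrt n\rceil$. Fix $k\in[2T/3,T]$ and let $j=w_{k-n}$. By the inequalities of Chebyshev and Kolmogorov, with probability at least $1/3$ we have $\|j-w_{s-1}\|\le\sqrt T$, and all of $w_{k-n},\dots,w_{k-1}$ lie within distance $\sqrt n\ln T$ of $j$. Condition on increments after time $s-1$ for which this holds.

Relative to $w_{s-1}$, the reversed past is still a simple random walk, which we extend indefinitely. Put $r=\lceil0.042\ln^2T/\pi\rceil$. Consider the event that this walk hits $j$ within $T/4$ steps and then makes $r$ excursions from $j$, each of length at most $T/(5r)$. All these steps belong to the actual past. By facts 1 and 3, the event has probability at least $T^{-0.042-o(1)}$.

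Given this event, the excursions are independent. Since $\sqrt n\ln T=T^{1/12+o(1)}$, facts 1 and 2 show that each excursion hits any specified node among $w_{k-n},\dots,w_{k-1}$ with probability at least

$$\frac{3\pi-o(1)}{\ln T}-\frac{\pi+o(1)}{\ln T}.$$

That node is missed by all $r$ excursions with probability at most $T^{-0.084+o(1)}$. The expected number of steps at missed nodes is therefore $o(b)$, because $0.084>1/12$. By Markov's inequality,

$$\Pr(k\text{ is quiet})\ge T^{-0.042-o(1)},$$

uniformly in $k$. We now distinguish three ranges of the stepsize.

If $T^{-0.521}\le\alpha\le1/(2\sqrt n)$, Theorem 9 gives risk at least $\alpha T^{1/12-0.042-o(1)}\ge\alpha T^{0.041}\ge T^{-0.48}$.

If $\alpha>1/(2\sqrt n)$, apply Theorem 9 with $n$ and $b$ both replaced by $1$. Every time after $s$ is then quiet, and the risk is at least $\alpha/512\ge T^{-0.48}$.

If $\alpha<T^{-0.521}$, take the scalar cost $\epsilon\theta$ with $\epsilon=\min\{1,1/(2\alpha T)\}$ and $\theta_0=0$. All iterates are at least $-1/2$, so the risk is at least $\epsilon/2\ge T^{-0.48}$. ■

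Our last example is the scheme with which [1] compares itself: the $w_k$ are IID and uniform on $N$ nodes. It covers the range between the results of [13] and [12].

*Theorem 12:* Fix $c>0$, and let $T=\lceil cN\ln N\rceil$ and $\alpha=1/(2\sqrt T)$. Consider the supremum, over normalized problems, of the expected excess risk of $\frac1N\sum_{k=T-N}^{T-1}\theta_k$. As $N\to\infty$, it equals $N^{c-1/2+o(1)}$ if $c<1/2$, and it is bounded away from zero if $c>1/2$.

*Proof:* Let $V_k$ be the number of nodes not visited before step $k$. Given the earlier route, which determines $e_k$, step $k$ is fresh with probability $V_k/N$. Since $\mathbb EI\le T(1+T/N)$, (9) gives

$$\frac1N\sum_{k<T}\mathbb E[V_ke_k]\le N^{1/2+o(1)}.$$

The variable $V_T$ has mean $\mu=N^{1-c+o(1)}$ and variance at most $\mu$. Hence all $V_k$ are at least $\mu/2$, except with probability $4/\mu$. Since $e_k\le2$, the risk is at most $(2N^{1/2+o(1)}+8)/\mu$. This is the upper bound.

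For the lower bounds, note that any $n$ steps after time $s-1$ include on average $n(1-1/N)^s$ steps outside $\{w_0,\dots,w_{s-1}\}$.

If $c<1/2$, take $s=T-2N$, $n=N$ and $b=\lceil2N(1-1/N)^s\rceil$, which exceeds $\sqrt N$ for large $N$. Each averaged time is quiet with probability at least $1/2$. Theorem 9 gives risk at least $\alpha N/(256b)=N^{c-1/2-o(1)}$.

If $c>1/2$, choose $c'\in(1/2,c)$ and take $s=\lceil c'N\ln N\rceil$, $n=T-N-s$ and $b=\lceil\sqrt n\rceil$. Then $n(1-1/N)^s=o(b)$, so each averaged time is quiet with probability $1-o(1)$. The risk is $\Omega(\sqrt{n/T})=\Omega(1)$. ■

## V. CONCLUSIONS

For IID measurements and convex Lipschitz losses, the supply of fresh updates limits overfitting, whatever the dimension and the data-independent order of visits. With a suitable update probability, one-hop estimate passing is therefore within a factor $O(\sqrt{\log T})$ of the best estimator using the same route, on every vertex-transitive network. On lattices of dimension at least three, the original method is already rate-optimal. In the plane, its mean and last iterate are not.

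We have not determined the exact planar exponent of the original method, nor whether the logarithm in Theorem 7 is necessary for nodes without memory. Our overfitting examples have very high dimension, so they do not predict a loss for scalar problems such as the Huber example of [1].
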